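# Minimax Policy Gradient Estimation with Pink Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods learn a controller by injecting noise and correlating it with the return. With $K$ control steps per episode and $p$ policy parameters, the variance grows like $K$ for independent action noise and like $p$ for parameter noise. We show that both factors can be avoided in diffusive environments. Pink ($1/f$) action noise gives an unbiased estimator whose variance grows only like $\log^2K$, with no model, no critic and no smoothness of the reward. For smooth controlled diffusions with a fixed action dimension, we prove that the minimax squared error of estimating the policy gradient from $n$ episodes with exploration power $\sigma^2\in[2/n,n^{-1/2}]$ is
$$\Theta\left(\frac{\log^2\min\{K,p,n\sigma^2\}}{n\sigma^2}\right).$$
The lower bound covers all adaptive exploration strategies and all estimators. Every other power law between white and red noise, and every Ornstein–Uhlenbeck process, loses a power of $K$.

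## 1. Introduction

*Policy gradient methods* are a standard tool of reinforcement learning for continuous control. A policy $\pi_\theta$ with $\theta\in\mathbb R^p$ is run on the time interval $[0,1]$, which is divided into $K$ steps of length $h=1/K$. At step $k$ the learner sees a state $X_k$ and plays
$$a_k=\pi_\theta(X_k)+u_k,\tag{1}$$
where $u_k$ is exploration noise. The classical REINFORCE estimator [Wil92] takes the $u_k$ to be independent Gaussians of variance $\sigma^2$ and outputs
$$\frac{R}{\sigma^2}\sum_{k<K}\partial_\theta\pi_\theta(X_k)^\top u_k,\tag{2}$$
where $R$ is the return of the episode.

Munos [Mun06] observed that the variance of such estimators diverges as $h\to0$, and gave a remedy for deterministic dynamics with a smooth reward. Park, Kim and Kim [PKK21] proved a variance lower bound of order $K/\sigma^2$ for (2) in stochastic environments, and proposed changing the policy so that it repeats actions. Other approaches to small time steps rely on a learned critic [TBO19, JZ22, CGZ25].

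One can instead perturb $\theta$ once per episode [SOR+10, SHC+17]. This removes the dependence on $K$, but the variance now grows with $p$. Vemula, Sun and Bagnell [VSB19] analyzed both options. Their sample complexities are polynomial in the number of parameters for one and in the number of steps for the other.

A third option, common in practice, is to correlate the action noise in time. Examples are Ornstein–Uhlenbeck noise [LHP+16] and autoregressive exploration [vHTP17, KMVB19]. Eberhard et al. [EHPM23] compared noises with power spectrum $1/f^\beta$, and found empirically that *pink* noise ($\beta=1$) outperforms both white ($\beta=0$) and red ($\beta=2$) noise. Experiments with an on-policy method favored an exponent between white and pink [HMP24].

This leaves a basic question. Must a model-free learner pay polynomially in $K$ or in $p$, and which exploration process is best? To our knowledge, no earlier result avoids both polynomial factors in nonlinear stochastic systems, or gives a matching lower bound over all exploration processes. We answer the question for diffusive environments. Table 1 gives the comparison.

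| References | Exploration | Factor $V$ |
|---|---|---|
| [Wil92, PKK21] | white action noise | $\Theta(K)$ |
| [SOR+10, SHC+17] | parameter noise, linear policy | $\Theta(p)$ |
| Our Corollary 2.11 | Ornstein–Uhlenbeck, any correlation time | $\Omega(\sqrt K)$ |
| Our Corollary 2.11 | $1/f^\beta$ noise, $\beta\in[0,2]$, $\beta\ne1$ | $\Theta(K^{\lvert\beta-1\rvert})$ |
| Our Theorem 2.3 | pink noise | $O(\log^2K)$ |
| Our Theorem 2.5 | best possible | $\Theta(\log^2\min\{K,p,n\sigma^2\})$ |

*Table 1. The statistical error is $V/(n\sigma^2)$ for $n$ episodes and exploration power $\sigma^2$. The first two rows give the variance of the standard estimators. Our lower bounds hold for all estimators, in the regimes stated below.*

We make three contributions.

- We show that the likelihood-ratio estimator with pink noise has variance $O(\log^2K/\sigma^2)$. The main requirement is that the policy features move at diffusive speed. The environment may be partially observed and the reward may be discontinuous.
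- We determine the minimax error for smooth controlled diffusions, simultaneously in $K$, $p$, $n$ and $\sigma$. The lower bound holds even if the state is fully observed and the dynamics are known, so no critic can circumvent it.
- We find the exact order of the error for every noise color $\beta\in[0,2]$. We also show that gradient ascent with pink noise reaches an $\epsilon$-stationary policy in $O(\epsilon^{-6}\log^2(1/\epsilon))$ episodes, independently of $K$ and $p$.

Several ingredients come from other fields. Our dyadic noise is the noise of the binary mechanism for private counting [DNPR10, CSS11], and is the multi-scale random walk of [DDKP14]. A squared logarithm also governs the mean squared error of private counting [HUU23]. Square-root rules for input spectra are classical in system identification [YL85]. The Hilbert matrix in our lower bound is the classical witness that triangular truncation has logarithmic norm [KP70].

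Section 2 introduces the model. Section 2.1 treats the unbiased estimators, Section 2.2 the minimax rate, and Section 2.3 the two consequences. Section 3 concludes, and two technical lemmas are proved in the appendices.

## 2. Main Results

Let $K=2^Q\ge2$ and $h=1/K$. An episode is a sequence $X_0,a_0,\dots,a_{K-1},X_K,R$, with Euclidean states, actions in $\mathbb R^m$, and a return $R\in[-1,1]$. Given the past, including the learner's private randomness, the law of the next state or of the return depends only on the states and actions of the current episode.

We write $|\cdot|$ for the Euclidean or Frobenius norm. For a sequence of vectors or matrices, set
$$\|u\|^2=h\sum_{k<K}|u_k|^2.$$
The *power* of an exploration process is $\mathbb E\|u\|^2$.

Fix a parameter $\theta_0$. Throughout, $(\theta,x)\mapsto\pi_\theta(x)$ is $C^1$, and $|\partial_\theta\pi_\theta(x)|/(1+|x|)$ is bounded for $\theta$ near $\theta_0$. This bound is used only to differentiate expectations. The *features* are
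$$\varphi(x)=\partial_\theta\pi_\theta(x)\big|_{\theta=\theta_0}\in\mathbb R^{m\times p},\qquad \varphi_k=\varphi(X_k).$$
Let $J(\theta)$ be the expected return under (1) with $u=0$, and let $g=\nabla J(\theta_0)$.

**Condition H1.** Under the exploration in use, the states have finite second moments, and for some constant $D$ and all $k,l$,
$$\mathbb E|\varphi_0|^2\le D,\qquad \mathbb E|\varphi_k-\varphi_l|^2\le Dh|k-l|.$$

**Remark 2.1.** Condition H1 holds if $\varphi$ is Lipschitz and $X_k$ is the value at time $kh$ of a controlled diffusion with bounded coefficients and a square-integrable start. The control may enter the diffusion coefficient, and some coordinates may be hidden. The two inequalities involve the policy only through its tangent kernel $\langle\varphi(x),\varphi(x')\rangle$.

Comparing different noises requires a common target, which will be $g$. For this we need some smoothness. Fix $L\ge2$.

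**Condition H2.** The initial state is deterministic, and
$$X_{k+1}=X_k+h\,b_k(X_k,a_k)+\sqrt h\,S_kW_k,$$
where the $W_k$ are independent standard Gaussian vectors. The conditional mean of $R$ given the trajectory is $r(X_K)$. The quantities $|b_k|$, $|S_k|$ and $|\varphi(X_0)|$ are at most $L$. The maps $b_k$, $r$, $\pi_{\theta_0}$ and $\varphi$ are $L$-Lipschitz and have $L$-Lipschitz derivatives.

**Remark 2.2.** The state dimension is arbitrary, and running rewards can be accumulated in a state coordinate. Under any exploration we have $\mathbb E|X_k-X_l|^2\le4L^2h|k-l|$. Hence H2 implies H1 with $D=4L^4$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $L$.

### 2.1. Pink-Noise Policy Gradient Estimators

#### 2.1.1. The estimators

Let $\Sigma$ be a positive definite $K\times K$ matrix, and draw $u\sim\mathcal N(0,\Sigma\otimes I_m)$ independently of the environment. Let $J_\Sigma(\theta)$ be the expected return of the noisy policy (1). From one episode at $\theta_0$, form
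$$\hat g=R\sum_{k,l<K}(\Sigma^{-1})_{kl}\,\varphi_k^\top u_l.\tag{3}$$
For white noise this is (2). We consider two other choices, each of power $\sigma^2$.

*Dyadic pink noise.* For $k\ge1$, let $k^-$ be $k$ with its lowest nonzero binary digit cleared. With independent $\zeta_k\sim\mathcal N(0,I_m)$, set
$$u_0=s\zeta_0,\qquad u_k=u_{k^-}+s\zeta_k,\qquad s^2=\frac{\sigma^2}{m(1+Q/2)}.$$

*Noise of color $\beta\in[0,2]$.* With $f$ ranging over the integers in $(-K/2,K/2]$, set
$$\Sigma_{kl}=\frac{\sigma^2}{m}\sum_f s_f\,e^{2\pi \mathrm i f(k-l)/K},\qquad s_f=\frac{(1\vee|f|)^{-\beta}}{Z_\beta},$$
where $Z_\beta$ is chosen so that $\sum_fs_f=1$. Define
$$V_1(K)=\log^2K,\qquad V_\beta(K)=K^{|\beta-1|}\quad(\beta\ne1).$$

**Theorem 2.3.** *Assume Condition H1. Then $J_\Sigma$ is differentiable at $\theta_0$, and $\mathbb E\hat g=\nabla J_\Sigma(\theta_0)$. Moreover:*

*(a) for dyadic pink noise, $\mathbb E|\hat g|^2\le mD\,(1+\tfrac12\log_2K)^2/\sigma^2$;*

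*(b) for noise of color $\beta$, $\mathbb E|\hat g|^2\le C_\beta\, mD\,V_\beta(K)/\sigma^2$, where $C_\beta$ depends only on $\beta$.*

#### 2.1.2. Derivation of the scheme

The exponent $\beta=1$ has a simple explanation. A diffusive feature path has energy about $f^{-2}$ at frequency $f$, so the variance of (3) behaves like $\sum_ff^{-2}/s_f$. Under the constraint $\sum_fs_f=1$, this is smallest when $s_f\propto1/|f|$.

The features depend on the noise through the dynamics, so the proof uses a causal representation. A *causal scheme* consists of a lower triangular $K\times K$ matrix $G$ and matrices $z_0,\dots,z_{K-1}$, where $z_k$ is a fixed linear combination of $\varphi_0,\dots,\varphi_k$. With independent $\zeta_k\sim\mathcal N(0,I_m)$, the scheme explores with $u=G\zeta$ and outputs $R\Psi$, where
$$\Psi=\sum_kz_k^\top\zeta_k.$$
The estimator (3) is the case where $\Sigma=GG^\top$ is the Cholesky factorization and $z=G^{-1}(\varphi_k)_k$.

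We will also need a truncated version of the dyadic noise.

**The dyadic scheme of depth $q\le Q$.** Divide the episode into $2^q$ blocks of duration $\delta=2^{-q}$. Block $i$ starts at step $k_i=iK\delta$, and $\underline k$ denotes the first step of the block containing $k$. Put $s^2=\sigma^2/(m(1+q/2))$. The noise is constant on blocks, with
$$u_0=s\zeta_0,\qquad u_{k_i}=u_{k_{i^-}}+s\zeta_{k_i}.$$
Set
$$z_0=\varphi_0/s,\qquad z_{k_i}=(\varphi_{k_i}-\varphi_{k_{i^-}})/s,$$
and let all other $z_k$ vanish. Telescoping along $i,i^-,\dots,0$ gives
$$(Gz)_k=\varphi_{\underline k}.\tag{4}$$
For $q=Q$ this is (3) with dyadic pink noise. After collecting terms, $\Psi$ requires one vector–Jacobian product per block.

#### 2.1.3. Proofs

**Lemma 2.4.** *Under Condition H1, every causal scheme satisfies $\mathbb E|\Psi|^2=\sum_k\mathbb E|z_k|^2$. The dyadic scheme of depth $q$ has power $\sigma^2$, and it satisfies $\mathbb E|\Psi|^2\le mD(1+q/2)^2/\sigma^2$.*

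*Proof.* Let $\mathcal F_k$ be generated by $X_0,\dots,X_k$ and $\zeta_0,\dots,\zeta_{k-1}$. Since $G$ is lower triangular, $\zeta_k$ is independent of $\mathcal F_k$, while $z_k$ is $\mathcal F_k$-measurable. The terms of $\Psi$ are therefore martingale differences with second moments $\mathbb E|z_k|^2$.

In the dyadic scheme, $u_{k_i}$ is a sum of independent terms, one for the root and one for each nonzero binary digit of $i$. On average there are $q/2$ such digits. The power is thus $ms^2(1+q/2)=\sigma^2$.

For each $0\le j<q$, exactly $2^{q-1-j}$ indices $i$ have $i-i^-=2^j$. Condition H1 now gives
$$\sum_k\mathbb E|z_k|^2\le\frac D{s^2}\Big(1+\sum_{j<q}2^{q-1-j}\,2^j\delta\Big)=\frac{D(1+q/2)}{s^2}.\qquad\square$$

*Proof of Theorem 2.3.*

**Step 1: Unbiasedness.** Let $\Sigma=GG^\top$ be the Cholesky factorization. Regard $\zeta=G^{-1}(a_k-\pi_{\theta_0}(X_k))_k$ as a function of the trajectory, and put
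$$\mu=G^{-1}\big(\pi_\theta(X_k)-\pi_{\theta_0}(X_k)\big)_k.$$
Under the parameter $\theta$, the conditional law of $\zeta_k$ given $\mathcal F_k$ is $\mathcal N(\mu_k,I_m)$. The kernels of the environment do not depend on $\theta$. Hence $J_\Sigma(\theta)=\mathbb E[R\Lambda]$, where the expectation is taken at $\theta_0$ and
$$\Lambda=\exp\sum_k\big(\langle\mu_k,\zeta_k\rangle-\tfrac12|\mu_k|^2\big).$$

Let $t=|\theta-\theta_0|$. Since $\sqrt\Lambda\ge1+\frac12\log\Lambda$,
$$\mathbb E(\sqrt\Lambda-1)^2=2-2\,\mathbb E\sqrt\Lambda\le\tfrac12\sum_k\mathbb E|\mu_k|^2=O(t^2).$$
Now write
$$\frac{\Lambda-1-\langle\Psi,\theta-\theta_0\rangle}{t}=\frac{2(\sqrt\Lambda-1)-\langle\Psi,\theta-\theta_0\rangle}{t}+\frac{(\sqrt\Lambda-1)^2}{t}.$$
As $t\to0$, the first term tends to zero pointwise and is bounded in $L^2$, so it tends to zero in $L^1$. The second is $O(t)$ in $L^1$. As $|R|\le1$, we obtain $\nabla J_\Sigma(\theta_0)=\mathbb E[R\Psi]$. Part (a) follows from Lemma 2.4.

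**Step 2: Colored noise.** Let $\hat\varphi_f=h\sum_k\varphi_ke^{-2\pi\mathrm ifk/K}$. Lemma 2.4 and the diagonalization of $\Sigma$ give
$$\mathbb E|\Psi|^2=\sum_{k,l}(\Sigma^{-1})_{kl}\,\mathbb E\langle\varphi_k,\varphi_l\rangle=\frac m{\sigma^2}\sum_f\frac{\mathbb E|\hat\varphi_f|^2}{s_f}.$$
For an integer $1\le\ell\le K/2$, Parseval's identity yields
$$\sum_f4\sin^2(\pi f\ell/K)\,\mathbb E|\hat\varphi_f|^2=h\sum_k\mathbb E|\varphi_{(k+\ell)\bmod K}-\varphi_k|^2\le2Dh\ell.$$
Here each of the $\ell$ pairs that wrap around has second moment at most $D$, and each other pair at most $Dh\ell$.

For $0\le j<Q$, take $\ell=K2^{-j-1}$. The factor $4\sin^2(\pi f\ell/K)$ is at least $2$ when $2^{j-1}<|f|\le2^j$. Therefore
$$\sum_{2^{j-1}<|f|\le2^j}\mathbb E|\hat\varphi_f|^2\le D2^{-j-1}.$$
Also $\mathbb E|\hat\varphi_0|^2\le4D$. It follows that
$$\mathbb E|\Psi|^2\le\frac{mD}{\sigma^2}\,Z_\beta\Big(4+\sum_{j<Q}2^{j(\beta-1)}\Big).$$
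The last two factors have orders $(K^{1-\beta},1)$ for $\beta<1$, $(\log K,\log K)$ for $\beta=1$, and $(1,K^{\beta-1})$ for $\beta>1$. This proves (b). $\square$

### 2.2. The Minimax Rate

#### 2.2.1. Statement of the rate

A *learner* is given the policy and runs $n$ episodes. It chooses each $u_k$ in (1), at $\theta=\theta_0$, as any measurable function of its private randomness and of everything observed so far. It then outputs an estimate $\hat g$. This includes parameter perturbations, actor–critic methods and model-based methods.

The learner has *budget* $\sigma^2$ if its power, averaged over the episodes, is at most $\sigma^2$ in every environment satisfying H2. Define
$$\mathfrak M=\inf\ \sup\ \mathbb E|\hat g-g|^2.$$
The infimum is over learners with budget $\sigma^2$. The supremum is over environments and policies that satisfy H2 with the given $K,p,m,L$.

**Theorem 2.5.** *Let $\sigma\le1$, and suppose that $\Gamma:=\min\{K,p,n\sigma^2\}\ge2$. Then*
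$$c\,\frac{\log^2\Gamma}{n\sigma^2}\ \le\ \mathfrak M\ \le\ C\Big(\frac{m\log^2\Gamma}{n\sigma^2}+\sigma^2\Big).$$
*In particular, for fixed $m$ and $\sigma^2\le n^{-1/2}$, we have $\mathfrak M=\Theta\big(\log^2\Gamma/(n\sigma^2)\big)$. The lower bound remains valid if the learner knows the dynamics.*

**Remark 2.6.** A budget above $n^{-1/2}$ can save at most the logarithmic factor, by the usual two-point argument for noisy derivatives [PT90]. Take $X_0=0$, $X_{k+1}=X_k+h\sin a_k$, $\pi_\theta\equiv\theta_1$ and $\theta_0=0$. Let $R=\pm1$ have mean $\pm\epsilon^2\sin(X_K/\epsilon)$. The two gradients differ by $2\epsilon$, while the relative entropy between the two experiments is $O(n\epsilon^4)$ for every learner. Le Cam's inequality with $\epsilon=cn^{-1/4}$ gives $\mathfrak M\ge cn^{-1/2}$ for every budget.

#### 2.2.2. Construction of the learner and of the hard instances

**The learner.** Fix the noise sequence $W$. For a sequence $u$, let $X_k(u)$ be the trajectory under (1) at $\theta_0$, and set
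$$F(u)=r(X_K(u)),\qquad\Phi(u)=\big(\varphi(X_k(u))\big)_k.$$
For a depth $q$, split the features into a coarse and a fine part:
$$\Phi^{\rm c}(u)=\big(\varphi(X_{\underline k}(u))\big)_k,\qquad\Phi^{\rm f}=\Phi-\Phi^{\rm c}.$$
For a sequence $v$ of vectors or matrices, write $\mathrm DF(u)[v]=\sum_kv_k^\top\nabla_{u_k}F(u)$. Lemma 2.7 below shows that $g=g^{\rm c}+g^{\rm f}$, where
$$g^{\rm c}=\mathbb E\,\mathrm DF(0)[\Phi^{\rm c}(0)],\qquad g^{\rm f}=\mathbb E\,\mathrm DF(0)[\Phi^{\rm f}(0)].$$

The dyadic scheme estimates $g^{\rm c}$. The fine features are small, so they can be amplified within the budget. The *fine probe* draws $e$ uniformly from the signed basis vectors $\{\pm e_1,\dots,\pm e_p\}$ and uses
$$u_k=\rho\,(\varphi_k-\varphi_{\underline k})\,e,\qquad\rho=\frac{\sigma}{\sqrt{D\delta}},\qquad\hat g^{\rm f}=\frac p\rho\,R\,e,\tag{5}$$
with $D=4L^4$.

**The hard instances.** Let $P$ be a power of two with $2\le P\le\min\{K,p\}$. We use only the first $P$ parameters and the first action coordinate. Divide the episode into $P$ equal blocks.

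The state is $(B,\Delta,y)\in\mathbb R^P\times\mathbb R^{P\times P}\times\mathbb R^P$, and it starts at zero. At a step $k$ in block $j$:

- the vector $\sqrt{h/P}\,W_k$, with $W_k\sim\mathcal N(0,I_P)$, is added both to $B$ and to column $j$ of $\Delta$;
- the number $h\sin a_k$ is added to $y_j$.

The policy is linear, $\pi_\theta(B,\Delta,y)=\langle\theta,B\rangle$, and $\theta_0=0$. Thus $a=u$.

At the end of the episode, put $A=\sqrt P\,\Delta$ and $v=\sqrt P\,y$. The entries of $A$ are independent $\mathcal N(0,1/P)$ variables. By the Cauchy–Schwarz inequality,
$$|v|\le\min\{1,\|u\|\}.\tag{6}$$

Let $T(A)=A(I+A^\top A)^{-1}$, so that $\|T(A)\|_{\rm op}\le1/2$. Fix a $P\times P$ matrix $O$ with $\|O\|_{\rm op}\le1$ and $\operatorname{tr}O=0$. The return takes values $\pm1$ and has mean
$$r_w=\tfrac12\sin\langle w,\,T(A)Ov\rangle.\tag{7}$$
Only the vector $w\in\mathbb R^P$ is unknown. Finally, define
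$$t(O)=\frac1P\sum_{i<j}O_{ij}.$$
The information about $w$ is limited by the operator norm of $O$. The gradient is governed by the triangular sum $t(O)$, because the policy responds only to past increments. This sum can exceed the operator norm by a factor of order $\log P$.

#### 2.2.3. Proofs

The next lemma is proved in Appendix A.

**Lemma 2.7.** *Assume Condition H2. For every $W$ and all sequences $u,v$:*

*(a) $\max_k|X_k(u)-X_k(0)|\le C\|u\|$;*

*(b) $|\mathrm DF(u)[v]|\le C\|v\|$ and $|\mathrm DF(u)[v]-\mathrm DF(0)[v]|\le C\|u\|\|v\|$;*

*(c) $\|\Phi^{\rm f}(u)-\Phi^{\rm f}(0)\|\le C(\sqrt\delta+\omega)\|u\|$, where $\omega$ depends only on $W$ and $\mathbb E\omega^2\le C\delta$.*

*Moreover, $J$ is differentiable at $\theta_0$, and $g=\mathbb E\,\mathrm DF(0)[\Phi(0)]$.*

**Proposition 2.8.** *Assume Condition H2.*

*(a) Every causal scheme of power $\sigma^2$ that satisfies (4) has $|\mathbb E[R\Psi]-g^{\rm c}|\le C\sigma$.*

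*(b) We have $|g^{\rm f}|\le C\sqrt\delta$, and $g^{\rm f}=0$ if $q=Q$.*

*(c) The fine probe has power at most $\sigma^2$, and*
$$\mathbb E|\hat g^{\rm f}|^2\le Cp^2\delta/\sigma^2,\qquad|\mathbb E\hat g^{\rm f}-g^{\rm f}|\le C\sigma\sqrt{p\delta}.$$

*Proof.* (a) The matrix $z_l$ is a function of $W$ and $\zeta_0,\dots,\zeta_{l-1}$. Gaussian integration by parts in $\zeta_l$ therefore gives
$$\mathbb E[F(u)\,z_l^\top\zeta_l]=\sum_kG_{kl}\,\mathbb E[z_l^\top\nabla_{u_k}F(u)].$$
Summing over $l$ and using (4), we get $\mathbb E[R\Psi]=\mathbb E\,\mathrm DF(u)[\Phi^{\rm c}(u)]$. By Lemma 2.7(a,b),
$$\big|\mathrm DF(u)[\Phi^{\rm c}(u)]-\mathrm DF(0)[\Phi^{\rm c}(0)]\big|\le C\|u\|\big(1+\|\Phi^{\rm c}(0)\|\big).$$
The right side has expectation at most $C\sigma$, since $\mathbb E\|\Phi^{\rm c}(0)\|^2\le4D$.

(b) Combine Lemma 2.7(b) with $\mathbb E\|\Phi^{\rm f}(0)\|^2\le D\delta$. If $q=Q$, then $\Phi^{\rm f}=0$.

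(c) Condition on $e$. Remark 2.2 gives $\mathbb E\|u\|^2\le\rho^2D\delta=\sigma^2$. The second moment bound follows from $|\hat g^{\rm f}|\le p/\rho$.

The realized noise satisfies $u=\rho\,\Phi^{\rm f}(u)e$. By Lemma 2.7(b,c),
$$\big|F(u)-F(0)-\rho\,\mathrm DF(0)[\Phi^{\rm f}(0)e]\big|\le C\|u\|^2+C\rho(\sqrt\delta+\omega)\|u\|.$$
Take expectations, and use the Cauchy–Schwarz inequality and $\rho\sqrt\delta\le\sigma$. This gives
$$\big|\mathbb E[R\mid e]-J(\theta_0)-\rho\langle g^{\rm f},e\rangle\big|\le C\sigma^2.$$
Coordinate $i$ of $\mathbb E\hat g^{\rm f}$ equals $\big(\mathbb E[R\mid e=e_i]-\mathbb E[R\mid e=-e_i]\big)/(2\rho)$. It thus differs from $g_i^{\rm f}$ by at most $C\sigma^2/\rho\le C\sigma\sqrt\delta$. Summing the squares over $i$ finishes the proof. $\square$

We turn to the hard instances. The following lemma is proved in Appendix B.

**Lemma 2.9.** *There is an absolute constant $c_0>0$ such that the instance (7) satisfies Condition H2 whenever $|w|\le c_0/P$. Its policy gradient is*
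$$g=\frac{\kappa\,t(O)}{2P}\,w,$$
*where $\kappa\ge1/4$ depends only on $P$.*

**Proposition 2.10.** *Suppose that, for every $|w|\le c_0/P$, a learner keeps the average of $\mathbb E|Ov|^2$ over its $n$ episodes at most $\lambda$. Then*
$$\sup_{|w|\le c_0/P}\mathbb E|\hat g-g|^2\ge\frac{c\,t(O)^2}{n\lambda+P^4}.$$

*Proof.* We may assume that $t(O)\neq0$.

**Step 1: Fisher information.** Let $R^{(j)}$, $r_w^{(j)}$ and $Y^{(j)}$ be the values of $R$, $r_w$ and $T(A)Ov$ in episode $j$. Neither the dynamics nor the learner's rules involve $w$. So the likelihood ratio of the whole transcript, relative to $w=0$, is
$$\mathcal L_w=\prod_{j=1}^n\big(1+R^{(j)}r_w^{(j)}\big).$$
It is smooth in $w$, with bounded derivatives, and is bounded away from zero. The score $\partial_{w_i}\log\mathcal L_w$ is a sum of martingale differences with conditional variances
$$\frac{(\partial_{w_i}r_w^{(j)})^2}{1-(r_w^{(j)})^2}\le\tfrac14\big(Y_i^{(j)}\big)^2.$$
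Since $|T(A)Ov|\le|Ov|/2$, the Fisher informations $I_i(w)$ of the coordinates satisfy $\sum_iI_i(w)\le n\lambda/16$.

**Step 2: Bayes risk.** Put $\tau=c_0P^{-3/2}$. Draw $w$ from the density
$$\nu(w)=\prod_i\tau^{-1}\cos^2\big(\pi w_i/(2\tau)\big)$$
on $[-\tau,\tau]^P$, so that $|w|\le c_0/P$. Each factor has Fisher information $\pi^2/\tau^2$.

For any estimator $\hat w$ of finite risk, integration by parts gives
$$\mathbb E\big[(\hat w_i-w_i)\,\partial_{w_i}\log(\nu\mathcal L_w)\big]=1.$$
The Cauchy–Schwarz inequality then gives the van Trees inequality [GL95],
$$\mathbb E(\hat w_i-w_i)^2\ge\frac1{\mathbb EI_i(w)+\pi^2/\tau^2}.$$
Summing over $i$ and using the convexity of $x\mapsto1/x$, we find
$$\mathbb E|\hat w-w|^2\ge\frac{P^2}{n\lambda/16+\pi^2P^4/c_0^2}.$$
Apply this to $\hat w=2P\hat g/(\kappa\,t(O))$, restricted to the first $P$ coordinates, and use Lemma 2.9. $\square$

*Proof of Theorem 2.5.*

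**Step 1: Upper bound.** Take $q=\min\{Q,\lceil2\log_2\Gamma\rceil\}$, and note that $n\ge2$. Average the dyadic estimator over $\lceil n/2\rceil$ episodes. By Lemma 2.4 and Proposition 2.8(a), the average estimates $g^{\rm c}$ with squared error at most
$$C\Big(\frac{m\log^2\Gamma}{n\sigma^2}+\sigma^2\Big).$$
If $q=Q$, then $g=g^{\rm c}$ and we are done. Otherwise $\delta\le\Gamma^{-2}$ and $\Gamma<K$, which leaves two cases.

- If $\Gamma=n\sigma^2$, estimate $g^{\rm f}$ by zero. By Proposition 2.8(b), the squared error is at most $C\delta\le C/(n\sigma^2)$.
- If $\Gamma=p$, average the fine probe over the remaining episodes. Since $p^2\delta\le1$, Proposition 2.8(c) bounds the squared error by $C/(n\sigma^2)+C\sigma^2$.

Adding the two estimates proves the upper bound.

**Step 2: Lower bound.** Let $P$ be the largest power of two not exceeding $\min\{K,p,(n\sigma^2)^{1/4}\}$, or let $P=2$ if this minimum is below $2$. Then $P^4\le16n\sigma^2$ and $\log_2P\ge\frac18\log_2\Gamma$. Take the Hilbert matrix
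$$O_{ij}=\frac1{\pi(j-i)}\quad(i\ne j),\qquad O_{ii}=0.$$
It is a section of a Toeplitz operator whose symbol has modulus $|\pi-x|/\pi$ on $(0,2\pi)$. Hence $\|O\|_{\rm op}\le1$. Moreover,
$$t(O)=\frac1{\pi P}\sum_{\ell=1}^{P-1}\frac{P-\ell}{\ell}=\frac1\pi\sum_{\ell=2}^P\frac1\ell\ge\frac{\log_2P}{2\pi}.$$
By (6), Proposition 2.10 applies with $\lambda=\sigma^2$ to every learner with budget $\sigma^2$. This gives the lower bound. $\square$

### 2.3. Noise Colors and Policy Optimization

#### 2.3.1. Statements

For a fixed covariance $\Sigma$, let $\mathfrak M(\Sigma)$ be the minimax error when every episode uses a fresh draw of that noise. The estimator remains arbitrary.

**Corollary 2.11.** *Let $m=1$, $p\ge K$ and $K^5/n\le\sigma^2\le n^{-1/2}$.*

*(a) For noise of color $\beta\in[0,2]$, we have $\mathfrak M(\Sigma)=\Theta\big(V_\beta(K)/(n\sigma^2)\big)$, with constants depending only on $L$ and $\beta$.*

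*(b) For Ornstein–Uhlenbeck noise $\Sigma_{kl}=\sigma^2\alpha^{|k-l|}$, we have $\mathfrak M(\Sigma)\ge c\sqrt K/(n\sigma^2)$ for every $\alpha\in[0,1)$.*

*For $\beta<1$, the bound $\mathfrak M(\Sigma)\ge c\min\{1,K^{1-\beta}/(n\sigma^2)\}$ holds for all $n$, $\sigma$ and $p\ge2$.*

The last statement shows that the failure of white noise as $h\to0$ cannot be repaired by any estimator.

**Corollary 2.12.** *Suppose that Condition H2 holds at every parameter and that $\nabla J$ is $L$-Lipschitz. Let $0<\epsilon\le1/2$. With $O(m\epsilon^{-6}\log^2(1/\epsilon))$ episodes, stochastic gradient ascent with the dyadic scheme returns a parameter $\hat\theta$ such that $\mathbb E|\nabla J(\hat\theta)|^2\le C\epsilon^2$. The constants do not depend on $K$, on $p$ or on the state dimension.*

#### 2.3.2. Proofs

*Proof of Corollary 2.11.* The upper bound in (a) follows from Theorem 2.3(b), from Proposition 2.8(a) with $q=Q$, and from $\sigma^2\le1/(n\sigma^2)$. The lower bound for $\beta=1$ is Theorem 2.5.

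For the other lower bounds, let $O$ be block diagonal with blocks
$$\frac12\begin{pmatrix}-1&1\\-1&1\end{pmatrix}.$$
Then $\|O\|_{\rm op}=1$, $\operatorname{tr}O=0$ and $t(O)=1/4$.

First take $P=2$. Then $|Ov|^2=(h\sum_k\pm\sin u_k)^2$, with the sign determined by the half of the episode. The sum is centered. The Gaussian Poincaré inequality $\operatorname{Var}\psi(u)\le\|\Sigma\|_{\rm op}\,\mathbb E|\nabla\psi(u)|^2$ gives
$$\mathbb E|Ov|^2\le\lambda_{\rm low}:=h\|\Sigma\|_{\rm op}.$$
Next take $P=K$. Then $v_k=\sqrt h\sin u_k$, and stationarity gives
$$\mathbb E|Ov|^2\le\lambda_{\rm high}:=\tfrac14\mathbb E(u_1-u_0)^2.$$
Proposition 2.10 yields the two bounds
$$\mathfrak M(\Sigma)\ge\frac c{n\lambda_{\rm low}+16},\qquad\mathfrak M(\Sigma)\ge\frac c{n\lambda_{\rm high}+K^4}.\tag{8}$$
The first requires only $p\ge2$.

For $\beta<1$, we have $\lambda_{\rm low}=\sigma^2/Z_\beta\le\sigma^2K^{\beta-1}$. For $1<\beta\le2$,
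$$\lambda_{\rm high}=\sigma^2\sum_fs_f\sin^2(\pi f/K)\le C\sigma^2K^{1-\beta}.$$
For Ornstein–Uhlenbeck noise, $\lambda_{\rm low}\le2\sigma^2h/(1-\alpha)$ and $\lambda_{\rm high}=\sigma^2(1-\alpha)/2$. One of these two numbers is thus at most $\sigma^2/\sqrt K$. All claims now follow from (8), using $n\sigma^2\ge K^5$ in (a) and (b). $\square$

*Proof of Corollary 2.12.* Take $\sigma=\epsilon$ and $q=\min\{Q,\lceil2\log_2(1/\epsilon)\rceil\}$. By Proposition 2.8(a,b), the dyadic estimator $\hat g_j$ at the current iterate has bias at most $C\epsilon$. By Lemma 2.4, its second moment is at most $M=Cm\epsilon^{-2}\log^2(1/\epsilon)$.

Set $\theta^{(j+1)}=\theta^{(j)}+\eta\hat g_j$ with $\eta=\epsilon^2/M$. Smoothness gives
$$\mathbb EJ(\theta^{(j+1)})\ge\mathbb EJ(\theta^{(j)})+\frac\eta2\,\mathbb E|\nabla J(\theta^{(j)})|^2-C\eta\epsilon^2-\frac L2\eta^2M.$$
Sum over $n$ steps and use $|J|\le1$. A uniformly chosen iterate then satisfies
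$$\mathbb E|\nabla J(\hat\theta)|^2\le\frac4{\eta n}+C\epsilon^2.$$
It remains to take $n=\lceil M\epsilon^{-4}\rceil$. $\square$

## 3. Conclusion

For diffusive control problems, the cost of estimating a policy gradient need not grow polynomially with the control frequency or with the size of the policy. The optimal factor is $\log^2\min\{K,p,n\sigma^2\}$. Pink noise attains it, supplemented by a parameter probe at the finest time scales when $p$ is the smallest of the three quantities.

Our minimax theorem assumes additive system noise, and it does not determine the dependence on the action dimension. It also concerns gradient estimation. Pink noise may help off-policy methods such as those of [EHPM23] for additional reasons.

## Appendix A. Supporting Estimates for the Upper Bound

*Proof of Lemma 2.7.* The closed-loop drift $\tilde b_k(x,u)=b_k(x,\pi_{\theta_0}(x)+u)$ has a bounded Lipschitz derivative, with constants depending only on $L$.

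**Step 1: Part (a).** Put $d_k=X_k(u)-X_k(0)$. The system noise cancels, so
$$|d_{k+1}-d_k|\le Ch(|d_k|+|u_k|).\tag{9}$$
Since $h\sum_k|u_k|\le\|u\|$, Grönwall's inequality gives (a).

**Step 2: Part (b).** By testing against unit vectors in $\mathbb R^p$, it suffices to treat vector-valued $v$. The derivative $H_k(u)=\mathrm DX_k(u)[v]$ satisfies $H_0=0$ and
$$H_{k+1}=H_k+h\,\mathrm D\tilde b_k(X_k(u),u_k)(H_k,v_k).$$
Hence $\max_k|H_k(u)|\le C\|v\|$. The difference $E_k=H_k(u)-H_k(0)$ obeys
$$|E_{k+1}|\le(1+Ch)|E_k|+Ch\,(|d_k|+|u_k|)\,(|H_k(0)|+|v_k|).$$
The Grönwall and Cauchy–Schwarz inequalities give $|E_K|\le C\|u\|\|v\|$. Now (b) follows from $\mathrm DF(u)[v]=\langle\nabla r(X_K(u)),H_K(u)\rangle$ and part (a).

**Step 3: Part (c).** Write $x_k=X_k(0)$ and $l=\underline k$. By (9), part (a) and the Cauchy–Schwarz inequality, $|d_k-d_l|\le C\sqrt\delta\,\|u\|$. Entry $k$ of $\Phi^{\rm f}(u)-\Phi^{\rm f}(0)$ equals
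$$\varphi(x_k+d_k)-\varphi(x_k+d_l)+\int_0^1\big(\mathrm D\varphi(x_k+td_l)-\mathrm D\varphi(x_l+td_l)\big)d_l\,dt.$$
Its norm is at most $L|d_k-d_l|+L|x_k-x_l||d_l|$. This proves (c) with $\omega^2=h\sum_k|x_k-x_{\underline k}|^2$, and Remark 2.2 gives $\mathbb E\omega^2\le4L^2\delta$.

**Step 4: The gradient formula.** Let $X^\theta$ be the trajectory of the noiseless policy $\pi_\theta$. Then $X^\theta=X(u^\theta)$, where
$$u_k^\theta=\pi_\theta(X_k^\theta)-\pi_{\theta_0}(X_k^\theta)=\varphi(x_k)(\theta-\theta_0)+o(|\theta-\theta_0|).$$
So the pathwise gradient at $\theta_0$ is $\mathrm DF(0)[\Phi(0)]$. Since the drift is bounded, $\max_k|X_k^\theta|$ has an integrable bound that does not depend on $\theta$. The growth assumption on $\partial_\theta\pi_\theta$ and part (b) then dominate the difference quotients. We may therefore differentiate under the expectation. $\square$

## Appendix B. Details of the Hard Instances

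*Proof of Lemma 2.9.*

**Step 1: Condition H2.** The drift is $\sin a$ times a basis vector, $|S_k|=\sqrt2$, $\pi_{\theta_0}=0$ and $\varphi=B^\top$. Only the reward needs to be checked.

The matrix $T(A)$ is the upper right block of the real part of $\mathcal G=(\mathcal A-\mathrm iI)^{-1}$, where
$$\mathcal A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.$$
We have $\|\mathcal G\|_{\rm op}\le1$. The first two derivatives of $\mathcal G$ with respect to $\mathcal A$, in directions $E$ and $E'$, are
$$-\mathcal GE\mathcal G\qquad\text{and}\qquad\mathcal GE\mathcal GE'\mathcal G+\mathcal GE'\mathcal GE\mathcal G.$$
Hence the first two derivatives of $T$ are bounded by absolute constants in the Frobenius norm.

By (6), the formula (7) is only used where $|v|\le1$. To define $r_w$ everywhere, replace $v$ by $v\chi(|v|^2)$, where $\chi$ is a fixed smooth function equal to one on $[0,1]$ and to zero on $[2,\infty)$. As a function of $(\Delta,y)$, the argument of the sine then has first derivative at most $C\sqrt P\,|w|$ and second derivative at most $CP|w|$, with $C$ absolute. Both are at most one when $|w|\le c_0/P$ and $c_0$ is small. This verifies H2.

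**Step 2: Response of the state.** Let $U$ be the $P\times P$ matrix whose column $j$ is the gradient of $v_j$ with respect to $\theta$ at zero. This column equals $\sqrt P\,h\sum_{k\in\text{block }j}B_k$. The matrix $A$ does not depend on $\theta$, and $v=0$ at $\theta=0$. Therefore
$$g=\tfrac12\,\mathbb E\big[UO^\top T(A)^\top\big]w.$$
Given the final value of $\Delta$, the $K/P$ increments in a block are exchangeable. Each has conditional mean $P/K$ times their sum. It follows that
$$\mathbb E[U\mid A]=\frac1PAN^\top,\qquad N_{ji}=\mathbf 1_{\{i<j\}}+\frac{1-P/K}{2}\,\mathbf 1_{\{i=j\}}.$$

**Step 3: Averaging.** The law of $A$ is invariant under signed permutations of rows and of columns, and $T$ commutes with these operations. Hence
$$\mathbb E\big[A_{ij}T(A)_{i'j'}\big]=\frac\kappa P\,\mathbf 1_{\{i=i',\,j=j'\}},\qquad\kappa=\frac1P\,\mathbb E\operatorname{tr}\big(A^\top T(A)\big).$$
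Consequently $\mathbb E[AMT(A)^\top]=(\kappa/P)(\operatorname{tr}M)I$ for every fixed matrix $M$. Take $M=N^\top O^\top$. Since $\operatorname{tr}O=0$, its trace is $\sum_{i<j}O_{ij}=P\,t(O)$. This gives $g=\kappa\,t(O)\,w/(2P)$.

**Step 4: The constant $\kappa$.** Let $\xi$ be a uniformly chosen eigenvalue of $A^\top A$, so that $\kappa=\mathbb E[\xi/(1+\xi)]$. The Gaussian moment formulas give $\mathbb E\xi=1$ and $\mathbb E\xi^2=2+1/P\le3$. By the Cauchy–Schwarz inequality,
$$1=(\mathbb E\xi)^2\le\kappa\,\mathbb E[\xi(1+\xi)]\le4\kappa.\qquad\square$$
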